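# The Price of Maximal Integral Range in the Gauss Hypergeometric Class: Sharp Worst-Case Kriging Loss and Random Walk Limits on Grids

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maximizing the integral range at fixed smoothness and support radius $a$ selects a member of the Gauss hypergeometric ($\mathcal{GH}$) class that includes the circular, spherical and cubic models. We determine what this choice costs under fixed-domain asymptotics, for zero-mean fields observed without noise in dimension $d\ge2$.

Suppose that this model is used for kriging when the truth is a Matérn ($\mathcal{MT}$) model of the same smoothness, or conversely. As the design becomes dense, the mean squared error is asymptotically inflated by a factor of at most $1/\sin^2\{\pi/(m+1)\}$, uniformly over linear predictands. Here $m$ is the largest number of collinear points at spacing $a$ in the closed domain. Point designs attain the bound whenever the open domain has the same $m$.

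On regular grids, in domains whose boundary has zero volume, the leave-one-out losses converge at almost every location to explicit functionals of a killed random walk with steps of length $a$. The same walk gives the limit of the fixed-support likelihood estimator of the microergodic parameter. Under a Matérn truth, this estimator is inconsistent exactly when the open domain contains two points at distance $a$. The results extend to the Generalized Wendland ($\mathcal{GW}$) model at its validity bound, whose worst-case loss is bounded independently of the domain.

## 1. Introduction

Compactly supported covariance functions lead to sparse matrices, and the $\mathcal{GH}$ class of Emery and Alegría (2022) contains many of those used for Gaussian random fields (RFs). Bevilacqua et al. (2025) proposed to choose within this class by maximizing the integral range at fixed smoothness $\kappa$ and support $a$. For $d\ge2$, the maximizer over their admissible region is $\mathcal H_{\kappa,1,a,d}$, the member $\mu=1$ of their hypergeometric family $\mathcal H_{\kappa,\mu,a,d}$. Their fixed-domain theory requires $\mu>1+d/2$, and so does not apply to the maximizer.

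In this paper, we ask how much prediction accuracy is given up in exchange for the maximal integral range.

Kriging with a wrong model is asymptotically efficient when the ratio of the two spectral densities converges to a positive constant and the densities are otherwise well behaved (Stein, 1993). See Bevilacqua et al. (2019) for the $\mathcal{GW}$ family and Bevilacqua and Araya (2026) for recent extensions. Kirchner and Bolin (2022) characterized uniform asymptotic efficiency, but their criterion does not give the size of the loss when efficiency fails. Cleveland (1971) bounded the loss in terms of the extreme values of the ratio of variances.

For $\mathcal H_{\kappa,1,a,d}$ and $\mathcal{MT}$, the spectral ratio oscillates and has infinitely many zeros. The first group of results therefore does not apply, and the spectral form of Cleveland's bound is infinite. Such oscillations also fall outside the identifiability theory of Castruccio (2026, Remark 1).

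It is known that they matter. Stein and Handcock (1989) showed that observations near the range of a spherical covariance can have a non-negligible effect on kriging in three dimensions, and Stein (1999) studied the triangular model on the line. To our knowledge, the size of the loss on a bounded domain has not been determined for $d\ge2$.

We obtain three results.

1. We bound the worst-case loss over all dense designs. The bound is attained when the open and closed domains hold equally long chains of collinear points at spacing $a$.
2. On regular grids, we compute the limiting leave-one-out losses at almost every location.
3. On the same grids, we compute the limit of the estimator of the microergodic parameter when the support is held fixed.

The results hold for a one-parameter family of models on the boundary of the validity region. Along this family, the worst-case loss increases together with the integral range.

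Section 2 describes these models. Section 3 treats arbitrary designs, Section 4 treats grids, and Section 5 treats estimation. The proofs are given in the Supplementary Material.

## 2. Background: the boundary of the Gauss hypergeometric class

Fix $d\ge2$ and $\kappa>-1/2$, and put $\nu=\kappa+1/2$ and $\delta=\nu+d/2$. The correlation $\mathcal{GH}_{\delta,\beta,\gamma,a}$ vanishes beyond distance $a$, and its spectral density is proportional to ${}_1F_2(\delta;\beta,\gamma;-a^2|\omega|^2/4)$. Write $\beta=\delta+\mu/2$ and $\gamma=\beta+l$.

We use the following results of Bevilacqua et al. (2025, Theorems 2, 4 and 5). For $0\le l\le d/2+\kappa$, the model is valid in $\mathbb R^d$ if and only if
$$\mu\ge\mu_1(l):=\delta-l+\tfrac12 .$$
Its integral range is largest at $\mu=\mu_1(l)$, and this largest value is non-decreasing in $l$.

We call the models with $\mu=\mu_1(l)$ and $0\le l\le d/2+\kappa$ *boundary models*. The large-argument expansion of ${}_1F_2$ (Luke, 1969; Bevilacqua et al., 2025, Lemma 1) shows that a boundary covariance has spectral density
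$$f_1(\omega)=\theta\,C_{\nu,d}\,|\omega|^{-2\delta}\{1+\rho\cos(a|\omega|-\pi\delta)+o(1)\},\qquad|\omega|\to\infty. \tag{2.1}$$
Here $C_{\nu,d}=\Gamma(\delta)/\{\pi^{d/2}\Gamma(\nu)\}$, the microergodic parameter $\theta$ is proportional to $\sigma^2/a^{2\nu}$, and
$$\rho=\frac{\Gamma\!\big(\tfrac{2\delta+1}{4}-\tfrac l2\big)\,\Gamma\!\big(\tfrac{2\delta+1}{4}+\tfrac l2\big)}{\sqrt\pi\,\Gamma(\delta)}.$$
Since $\Gamma$ is strictly log-convex, $\rho$ is strictly increasing in $l$. Two cases are of special interest:

1. **The Generalized Wendland model.** For $l=1/2$ we obtain $\mathcal{GW}_{\kappa,\delta,a}$, and $\rho=2^{1-\delta}$.
2. **The model with maximal integral range.** For $l=d/2+\kappa$ we obtain $\mathcal H_{\kappa,1,a,d}$, and $\rho=1$.

A *reference model* is a stationary covariance whose spectral density $f_0$ is continuous and strictly positive, with
$$f_0(\omega)\sim\theta\,C_{\nu,d}\,|\omega|^{-2\delta},\qquad|\omega|\to\infty. \tag{2.2}$$
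Examples are $\mathcal{MT}$ with smoothness $\nu$, and every $\mathcal H_{\kappa,\mu,a',d}$ with $\mu>1$.

Throughout, model 0 is a reference model and model 1 is a boundary model, with the same $\theta$. Matching $\theta$ does not change the kriging predictors.

## 3. The worst-case loss of kriging

Let $D\subset\mathbb R^d$ be nonempty, bounded and open, and let $Z$ be a zero-mean Gaussian RF on $\overline D$. Let $S\subset\overline D$ be a finite design, and let $Y$ be a finite linear combination of values of $Z$ on $\overline D$.

We denote by $M_{ij}$ the mean squared error, under model $j$, of the simple kriging predictor of $Y$ computed with model $i$. The worst-case loss from using model $i$ when model $j$ is true is
$$\mathcal E_{ij}(S)=\sup_{Y:\,M_{jj}>0}\frac{M_{ij}}{M_{jj}}\ \ge1 .$$

For a nonempty bounded set $E$, let $m(E)$ be the largest $m$ such that $E$ contains a chain
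$$s,\ s+ae,\ \dots,\ s+(m-1)ae,\qquad|e|=1 .$$
Put
$$\Lambda_m=\Big\{1-\rho^2\cos^2\Big(\frac{\pi}{m+1}\Big)\Big\}^{-1}.$$
We say that designs $S_n$ *become dense* if $\sup_{s\in\overline D}\operatorname{dist}(s,S_n)\to0$.

**Theorem 1.** *Let $d\ge2$.*

*(i) For every sequence of finite designs that becomes dense,*
$$\limsup_{n\to\infty}\mathcal E_{01}(S_n)\le\Lambda_{m(\overline D)},\qquad\limsup_{n\to\infty}\mathcal E_{10}(S_n)\le\Lambda_{m(\overline D)} .$$

*(ii) There is a nested sequence of finite designs that becomes dense and for which both upper limits are at least $\Lambda_{m(D)}$.*

*In particular, both bounds in (i) are attained when $m(D)=m(\overline D)$.*

If $D$ is convex and $\operatorname{diam}(D)/a$ is not an integer, then $m(D)=m(\overline D)=\lceil\operatorname{diam}(D)/a\rceil$. For the model with maximal integral range, the worst-case loss is then
$$\frac1{\sin^2\{\pi/(m+1)\}}\sim\Big\{\frac{\operatorname{diam}(D)}{\pi a}\Big\}^2,\qquad\frac{\operatorname{diam}(D)}{a}\to\infty,$$
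whatever the dimension and the smoothness. For $\mathcal{GW}_{\kappa,\delta,a}$, it is less than $1/(1-4^{1-\delta})$ on every domain.

As an example, take the unit square with $a=0.2$ and $\kappa=0$, so that $m=8$. The worst-case loss is $8.55$ for the circular model and $1.79$ for $\mathcal{GW}_{0,3/2,a}$.

**Remark 1.** For $m\ge2$, $\Lambda_m$ is strictly increasing in $l$. The boundary model with the largest integral range thus has the largest worst-case loss. That this loss is finite is not evident from (2.1). It holds because the zeros of $f_1$ cannot be fully exploited on a bounded domain (Lemma 2).

## 4. Regular grids and a killed random walk

The designs in Theorem 1(ii) consist of fine parallel stripes. We now show that a loss persists for the prediction of a single value on an ordinary grid. Assume that $\partial D$ has zero volume, and let $S_h=h\mathbb Z^d\cap\overline D$.

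Let $Q=(-\pi,\pi)^d$. Integrals over $Q$ are taken with respect to the uniform probability measure. For $\xi\in Q\setminus\{0\}$ and $k\in\mathbb Z^d$, put
$$\xi_k=\xi+2\pi k,\qquad F(\xi)=\sum_k|\xi_k|^{-2\delta},\qquad p_k(\xi)=\frac{|\xi_k|^{-2\delta}}{F(\xi)},\qquad e_k(\xi)=\frac{\xi_k}{|\xi_k|}.$$
Given $\xi$, let $(W_r)_{r\ge0}$ be the random walk that starts at $s\in D$ and has independent steps $\pm a\,e_k(\xi)$, each taken with probability $p_k(\xi)/2$. Each step has length $a$ and is directed along an alias of the frequency $\xi$. Define
$$q_r(s,\xi)=\Pr(W_r=s\ \text{and}\ W_0,\dots,W_r\in D),$$
$$g_1(s,\xi)=\sum_{r\ge0}\rho^rq_r(s,\xi),\qquad g_2(s,\xi)=\sum_{r\ge0}(r+1)\rho^rq_r(s,\xi),$$
and
$$G_i(s)=\frac{\int_Qg_i(s,\xi)F(\xi)^{-1}d\xi}{\int_QF(\xi)^{-1}d\xi},\qquad i=1,2 .$$
For $\mathcal H_{\kappa,1,a,d}$, the quantity $g_1$ is the expected number of visits of the walk to its starting point before it leaves $D$.

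**Theorem 2.** *Let $d\ge2$, and let $\partial D$ have zero volume. The following holds for almost every $s\in D$, and for every $s\in D$ if $D$ is a polytope.*

*Let $s_h\in S_h$ tend to $s$ as $h\to0$, and predict $Z(s_h)$ from the design $S_h\setminus\{s_h\}$. Then $G_1(s)$ and $G_2(s)$ are finite, $M_{01}/M_{00}\to1$, and*
$$\frac{M_{01}}{M_{11}}\longrightarrow G_1(s),\qquad\frac{M_{10}}{M_{00}}\longrightarrow\frac{G_2(s)}{G_1(s)^2}.$$
*Each of these two limits exceeds one if and only if $D$ contains a point at distance $a$ from $s$.*

The limiting losses therefore depend on the position of $\partial D$, although the distance from $s$ to $\partial D$ is an unbounded number of grid spacings. It also follows that
$$M_{10}/M_{11}\longrightarrow G_2(s)/G_1(s).$$
This is the factor by which the kriging variance of the boundary model understates the actual error under a Matérn truth.

## 5. Asymptotic behavior of the microergodic estimator

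Let $\mathbf Z_h$ be the vector of the $n_h$ observations on $S_h$. Let $\Sigma_h$ be their covariance matrix under the boundary model with support $a$, scaled so that $\theta=1$. With $a$ and the shape parameters held fixed, the maximum likelihood estimator of $\theta$ is
$$\hat\theta_h=n_h^{-1}\,\mathbf Z_h^\top\Sigma_h^{-1}\mathbf Z_h .$$
For the $\mathcal H$ family with $\mu>1+d/2$ and $d\le3$, the corresponding estimator is consistent for every choice of $a$ (Bevilacqua et al., 2025, Theorem 10). The next theorem shows that this fails at $\mu=1$.

**Theorem 3.** *Let $d\ge2$, and let $\partial D$ have zero volume. Let the true covariance have smoothness $\kappa$ and microergodic parameter $\theta_0$. Assume that it is either a reference model, or a boundary model whose support $a_*$ is not an integer multiple of $a$. Then, in mean square as $h\to0$,*
$$\hat\theta_h\longrightarrow\theta_0\,\overline G,\qquad\overline G=\frac1{|D|}\int_D\int_Qg_1(s,\xi)\,d\xi\,ds .$$
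*Moreover, $\overline G\ge1$, with strict inequality if and only if $D$ contains two points at distance $a$.*

The quantities $g_i$ increase with $D$. Whether their averages remain bounded depends on the smoothness.

**Proposition 1.** *Let $d\ge2$ and $\rho=1$. Fix $s$, and let $D$ be the ball of radius $R$ centered at the origin. As $R\to\infty$, $G_1(s)$ has a finite limit. The quantities $G_2(s)$ and $\overline G$ have finite limits if $\kappa<(d-1)/2$, and tend to infinity otherwise.*

For the circular and spherical models, the limiting losses on grids and the bias of $\hat\theta_h$ thus remain bounded as the domain grows. For the cubic and penta models ($d=3$, $\kappa=1,2$), the bias and the loss under a Matérn truth are both unbounded.

## 6. Concluding Remarks

Among the boundary models, a larger integral range goes with a larger oscillation in the spectral tail, and the maximal integral range gives the full amplitude $\rho=1$. The resulting worst-case loss is governed by the length of chains in the domain, and the loss on grids by a killed random walk. Every $\mathcal H$ model with $\mu>1$ is a reference model, so these effects are specific to $\mu=1$ within that family.

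We have not determined the exact worst case when $m(D)<m(\overline D)$, where Theorem 1 gives only two-sided bounds. Random designs, nugget effects and kriging with an estimated support are also left open.

# Supplementary Material

## S1. Proof of Theorems

We allow complex coefficients in $Y$. This does not change $\mathcal E_{ij}$, because each mean squared error is the sum of those for the real and imaginary parts. We write $\hat\psi(\omega)=\int e^{-i\omega\cdot x}\psi(x)\,dx$ and $K=\overline D$.

### S1.1 Proof of Theorem 1

Put $B=\sqrt{f_0}$, $T=f_1/f_0$ and $U(\omega)=e^{i(a|\omega|-\pi\delta)}$. We also regard these functions as multiplication operators on $L^2(\mathbb R^d)$. By (2.1) and (2.2),
$$T=1+\rho\operatorname{Re}U+\varepsilon, \tag{S1.1}$$
where $\varepsilon$ is continuous and vanishes at infinity. Since $f_1$ is real analytic and not identically zero, $T>0$ almost everywhere. We shall use two elementary estimates:
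$$\Big\{\frac{B(\omega+\eta)}{B(\omega)}\Big\}^{\pm1}\le C(1+|\eta|)^\delta, \tag{S1.2}$$
$$U(\omega+\eta)=U(\omega)\,e^{ia\eta\cdot\omega/|\omega|}+o(1)\quad\text{as }|\omega|\to\infty, \tag{S1.3}$$
the second locally uniformly in $\eta$.

Identify $Z(s)$ with the function $e^{-i\omega\cdot s}B(\omega)$. The variances of a linear combination $u$ under models 0 and 1 are then $\|u\|^2$ and $\langle Tu,u\rangle$. Let $\mathcal L(E)$ be the closed span of these functions over $s\in E$. Let $P$ be the orthogonal projection onto $\mathcal L(K)$, and let $T_K$ be the restriction of $PTP$ to $\mathcal L(K)$.

**Lemma 1.** *Let $(Nu)(\omega')=\int k(\omega'-\omega,\omega)\,u(\omega)\,d\omega$. Suppose that $|k(\eta,\omega)|\le\Phi(\eta)$ with $\Phi\in L^1\cap L^2$, and that $k(\eta,\omega)\to0$ as $|\omega|\to\infty$ for each $\eta$. Then $N$ is compact on $L^2(\mathbb R^d)$.*

*Proof.* The operator $N1_{\{|\omega|\le R\}}$ is Hilbert–Schmidt. By Minkowski's inequality,
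$$\|N1_{\{|\omega|>R\}}\|\le\int\sup_{|\omega|>R}|k(\eta,\omega)|\,d\eta,$$
and this tends to zero as $R\to\infty$ by dominated convergence. ∎

The next lemma uses the following theorem of Haagerup and de la Harpe (1992). If $N$ is a contraction on a Hilbert space and $N^m=0$, then $|\langle Nu,u\rangle|\le\cos\{\pi/(m+1)\}\|u\|^2$ for all $u$.

**Lemma 2.** *Let $m=m(K)$ and $c=\rho\cos\{\pi/(m+1)\}$. The essential spectrum of $T_K$ is contained in $[1-c,1+c]$. Moreover, $t_0\le T_K\le t_1$ for some $0<t_0\le t_1<\infty$.*

*Proof.* By compactness, some neighborhood of $K$ contains no chain of $m+1$ points. Choose $\chi\in C_c^\infty$ supported in this neighborhood, with $0\le\chi\le1$ and $\chi=1$ on $K$. Let $X_\chi$ be convolution with $\tilde\chi=(2\pi)^{-d}\hat\chi$, so that $X_\chi\hat\psi=\widehat{\chi\psi}$. It is a self-adjoint contraction.

Convolution with $\tilde\chi$ maps $e^{-i\omega\cdot s}$ to $\chi(s)e^{-i\omega\cdot s}$. Hence $BX_\chi B^{-1}$ is the identity on $\mathcal L(K)$. The operator $BX_\chi B^{-1}-X_\chi$ has
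$$k(\eta,\omega)=\tilde\chi(\eta)\{B(\omega+\eta)/B(\omega)-1\},$$
so it is compact by (2.2), (S1.2) and Lemma 1. Therefore $(1-X_\chi)P$ is compact. Lemma 1 also shows that $\varepsilon X_\chi$ is compact. With $N=X_\chi UX_\chi$, it follows from (S1.1) that
$$PTP-P-\rho P(\operatorname{Re}N)P\quad\text{is compact.} \tag{S1.4}$$

We claim that $N^m$ is compact. This is an instance of Egorov's theorem, which we check directly. We have $N^m=X_{\chi_m}UX_{\chi_{m-1}}\cdots UX_{\chi_0}$, where each $\chi_j$ is $\chi$ or $\chi^2$. This operator has the form in Lemma 1, with
$$k(\eta,\omega)=\int_{\eta_0+\dots+\eta_m=\eta}\ \prod_{j=0}^m\tilde\chi_j(\eta_j)\prod_{j=0}^{m-1}U(\omega+\eta_0+\dots+\eta_j)$$
and $\Phi=|\tilde\chi_0|*\dots*|\tilde\chi_m|$. Put $e=\omega/|\omega|$. By (S1.3) and dominated convergence,
$$k(\eta,\omega)=U(\omega)^m(2\pi)^{-d}\,\hat\psi_e(\eta)+o(1),\qquad\psi_e(x)=\prod_{j=0}^m\chi_j\{x+(m-j)ae\}.$$
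Each $\psi_e$ vanishes identically, because the support of $\chi$ contains no chain of $m+1$ points. Lemma 1 proves the claim.

The image of $N$ in the Calkin algebra is thus a contraction whose $m$th power is zero. Apply the theorem of Haagerup and de la Harpe in a faithful representation of that algebra. It shows that $\operatorname{Re}N$ has essential norm at most $\cos\{\pi/(m+1)\}$, and (S1.4) gives the first assertion.

Finally, $T_K$ is bounded, nonnegative and injective, since $T>0$ almost everywhere. As $c<1$, zero is not in its essential spectrum, so $T_K$ is invertible. ∎

*Proof of Theorem 1(i).* We use the Kantorovich inequality, as in Cleveland (1971), with the spectrum replaced by the essential spectrum.

For each $n$, take any predictand with nonzero error. Let $x_n$ and $y_n$ be its kriging errors under models 0 and 1. Then
$$x_n\perp\mathcal L(S_n),\qquad T_Ky_n\perp\mathcal L(S_n),\qquad x_n-y_n\in\mathcal L(S_n).$$
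The projections onto $\mathcal L(S_n)$ converge strongly to the identity on $\mathcal L(K)$, and $T_K$ is invertible. Hence $\bar x_n=x_n/\|x_n\|$ and $\bar y_n=y_n/\|y_n\|$ tend weakly to zero.

On $[1-c,1+c]$ we have $t^2+(1-c^2)\le2t$. By Lemma 2, the corresponding operator inequalities hold up to compact operators. Consequently,
$$\langle T_K\bar x_n,\bar x_n\rangle+(1-c^2)\langle T_K^{-1}\bar x_n,\bar x_n\rangle\le2+o(1),$$
$$\|T_K\bar y_n\|^2+(1-c^2)\le2\langle T_K\bar y_n,\bar y_n\rangle+o(1).$$
The orthogonality relations and the Cauchy–Schwarz inequality give
$$\|x_n\|^4=\langle y_n,x_n\rangle^2\le\langle T_Ky_n,y_n\rangle\langle T_K^{-1}x_n,x_n\rangle,$$
$$\langle T_Ky_n,y_n\rangle=\langle T_Ky_n,x_n\rangle\le\|T_Ky_n\|\,\|x_n\|.$$
Therefore
$$\frac{M_{01}}{M_{11}}\le\langle T_K\bar x_n,\bar x_n\rangle\langle T_K^{-1}\bar x_n,\bar x_n\rangle,\qquad\frac{M_{10}}{M_{00}}\le\frac{\|T_K\bar y_n\|^2}{\langle T_K\bar y_n,\bar y_n\rangle^2}.$$
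By the inequality of arithmetic and geometric means, both right-hand sides are at most $(1-c^2)^{-1}+o(1)$. The predictands were arbitrary, so (i) follows. ∎

*Proof of Theorem 1(ii).* Now let $m=m(D)$ and $c=\rho\cos\{\pi/(m+1)\}$. We may assume that $m\ge2$. It suffices to prove the following statement.

> For each finite $S_0\subset K$ and each $(i,j)\in\{(0,1),(1,0)\}$, the supremum of $\mathcal E_{ij}(S)$ over finite $S$ with $S_0\subset S\subset K$ is at least $\Lambda_m$.

Indeed, we can then construct $S_n$ recursively, alternating between the two pairs and letting $S_0$ contain $S_{n-1}$ and a $1/n$-net of $K$.

**Step 1: the envelope.** Choose $s_j=s_0+jae$ with $s_1,\dots,s_m\in D$. After a small translation, none of $s_0,\dots,s_{m+1}$ lies in $S_0$. Take a nonzero $\psi\in C_c^\infty$ supported very near the origin, and put
$$\Psi=\sum_{j=1}^m\sin\Big(\frac{j\pi}{m+1}\Big)\psi(\cdot-s_j),\qquad\mathsf S\Phi=\tfrac12\{\Phi(\cdot+ae)+\Phi(\cdot-ae)\}.$$
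Then
$$\mathsf S\Psi=\cos\Big(\frac\pi{m+1}\Big)\Psi+\Psi',$$
where $\Psi'$ is supported near $s_0$ and $s_{m+1}$. The supports of $\Psi$ and $\Psi'$ are disjoint from each other and from $S_0$, and $\operatorname{supp}\Psi\subset D$.

**Step 2: the frequencies.** Take a unit vector $e'\perp e$. The analytic functions $\epsilon\mapsto(1+k^2\epsilon^2)^{1/2}$, $k=0,1,\dots$, are linearly independent, as their Taylor coefficients and a Vandermonde determinant show. Their values are therefore rationally independent for all but countably many $\epsilon$.

By Kronecker's theorem, we can choose $\epsilon_n\downarrow0$ and $\lambda_n$ with $\epsilon_n\lambda_n\to\infty$ such that the frequencies $\omega_{k,n}=\lambda_n(e+k\epsilon_ne')$ satisfy
$$U(\omega_{0,n})\to1,\qquad U(\omega_{k,n})\to-1\quad\text{for each integer }k\ne0 .$$
For $\Phi\in C_c^\infty$ and a square-integrable $2\pi$-periodic function $g$, let $V_n(\Phi,g)$ be the Fourier transform of
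$$x\longmapsto\Phi(x)\,g(\epsilon_n\lambda_n\,e'\cdot x)\,e^{i\lambda_ne\cdot x}.$$
Then $V_n(\Phi,g)=\sum_k\hat g_k\,\hat\Phi(\cdot-\omega_{k,n})$ and $\|V_n(\Phi,g)\|\le C_\Phi\|g\|$, where $\|g\|$ is computed with the uniform probability measure on a period. Let $Jg=2\hat g_0-g$. As $n\to\infty$:

(a) $\langle V_n(\Phi,g),V_n(\Phi',g')\rangle\to(2\pi)^d\langle\Phi,\Phi'\rangle\langle g,g'\rangle$;

(b) $TV_n(\Phi,g)=V_n(\Phi,g)+\rho V_n(\mathsf S\Phi,Jg)+o(1)$ in $L^2$;

(c) if $g$ is smooth, $\{B/B(\lambda_ne)\}^{\pm1}V_n(\Phi,g)=V_n(\Phi,g)+o(1)$ in $L^2$.

For (a) and (b), it suffices to consider trigonometric polynomials $g$. Statement (a) holds because the $\omega_{k,n}$ move apart. Statement (b) holds because (S1.1) and (S1.3) give
$$T(\omega_{k,n}+\eta)\to1\pm\rho\cos(ae\cdot\eta),$$
with the plus sign only for $k=0$. For (c), the ratio $\{B(\omega_{k,n}+\eta)/B(\lambda_ne)\}^{\pm1}$ tends to one and is at most $C(1+|k|)^\delta(1+|\eta|)^\delta$, so dominated convergence applies.

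**Step 3: the design.** Fix $\vartheta\in(0,\pi)$, and let $I$ be a closed arc of $\mathbb R/2\pi\mathbb Z$ with relative length $(1+\cos\vartheta)/2$. Define
$$E_n=S_0\cup\{x\in\operatorname{supp}\Psi:\ \epsilon_n\lambda_n\,e'\cdot x\in I\}.$$
For $\phi\in C_c^\infty$, we have $B\hat\phi\in\mathcal L(E)$ if $\phi$ is supported in $E$, and $B^{-1}\hat\phi\perp\mathcal L(E)$ if $\phi$ vanishes on $E$.

Let $u_n$ and $w_n$ be constant positive multiples of $V_n(\Psi,1_I)$ and $V_n(\Psi,1-1_I)$, with norms tending to one. They are orthogonal. Approximate $1_I$ and $1-1_I$ by smooth functions supported in $I$ and in its complement, respectively, and use (c). This shows that:

- $u_n$ is within $o(1)$ of $\mathcal L(E_n)$;
- $w_n$ is within $o(1)$ of $\mathcal L(K)$;
- the projections of $w_n$ and of each $V_n(\Psi',g)$ onto $\mathcal L(E_n)$ tend to zero.

In the orthonormal basis formed by the normalized indicators of $I$ and its complement, $J$ has rows $(\cos\vartheta,\sin\vartheta)$ and $(\sin\vartheta,-\cos\vartheta)$. Hence (b) yields
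$$Tu_n=(1+c\cos\vartheta)\,u_n+c\sin\vartheta\,w_n+r_n,$$
$$Tw_n=c\sin\vartheta\,u_n+(1-c\cos\vartheta)\,w_n+r_n',$$
where $r_n$ and $r_n'$ are asymptotically orthogonal to $u_n$, $w_n$ and $\mathcal L(E_n)$.

**Step 4: the losses.** Predict $Pw_n$ from $\mathcal L(E_n)$. The kriging error of model 0 is $w_n+o(1)$. Put $v=c\sin\vartheta/(1+c\cos\vartheta)$. Then $T(w_n-vu_n)$ is asymptotically orthogonal to $\mathcal L(E_n)$. Since $T_K\ge t_0$, the kriging error of model 1 is $w_n-vu_n+o(1)$. It follows that
$$\frac{M_{01}}{M_{11}}\to\frac{1-c^2\cos^2\vartheta}{1-c^2},\qquad\frac{M_{10}}{M_{00}}\to1+v^2 .$$
The first limit equals $\Lambda_m$ when $\cos\vartheta=0$. The second equals $\Lambda_m$ when $\cos\vartheta=-c$.

Finally, fix a large $n$. Replace $E_n$ by a sufficiently dense finite subset containing $S_0$, and replace $Pw_n$ by a nearby finite linear combination. Since the two norms are equivalent on $\mathcal L(K)$, the four mean squared errors change by arbitrarily little. ∎

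### S1.2 Proof of Theorem 2

**Regular points.** Let $\mathbf n=(n_k)_{k\in\mathbb Z^d}$ be a nonzero, finitely supported real family, and let $v\in\mathbb R^d\setminus\{0\}$. The function $v\cdot\sum_kn_ke_k(\xi)$ is real analytic on $\mathbb R^d\setminus2\pi\mathbb Z^d$, which is connected because $d\ge2$. It has no limit at $-2\pi k$ when $n_k\ne0$, so it is not constant. Therefore
$$\text{every level set of }\ \xi\mapsto v\cdot\textstyle\sum_kn_ke_k(\xi)\ \text{ is a null set.} \tag{S1.5}$$
In particular, the gradient of $\sum_kn_k|\xi_k|$ is nonzero on an open set of full measure. Approximating by smooth functions supported in that set and integrating by parts, we obtain
$$\int_Qg(\xi)\exp\Big(\frac ih\sum_kn_k|\xi_k|\Big)d\xi\to0\quad\text{as }h\to0,\qquad g\in L^1(Q). \tag{S1.6}$$

Let $\mathcal Z$ be the group of finitely supported integer families. For $\mathbf n\in\mathcal Z$, put
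$$s_{\mathbf n}(\xi)=s-a\sum_kn_ke_k(\xi).$$
Call $s\in D$ *regular* if, for each $\mathbf n\in\mathcal Z$, we have $s_{\mathbf n}(\xi)\notin\partial D$ for almost every $\xi$. Almost every $s$ is regular, by Fubini's theorem. If $D$ is a polytope, every $s$ is regular, by (S1.5).

Also by (S1.5), for almost every $\xi$ the equality $s_{\mathbf n}(\xi)=s$ holds only for $\mathbf n=0$. The walk $W$ is therefore the image of a nearest-neighbor walk on $\mathcal Z$, and the two walks return at the same times. In particular, $q_r=0$ almost everywhere when $r$ is odd.

**Reduction to $L^2(Q)$.** Let $\mathcal I_h=\{j\in\mathbb Z^d:s_h+hj\in K\}$. To $Y=\sum_{j\in\mathcal I_h}z_jZ(s_h+hj)$ associate the polynomial $z(\xi)=\sum_jz_je^{-ij\cdot\xi}$. Put
$$F_h(\xi)=\frac{\sum_kf_0(\xi_k/h)}{\theta C_{\nu,d}\,h^{2\delta}},\qquad\tau_h(\xi)=\frac{\sum_kf_1(\xi_k/h)}{\sum_kf_0(\xi_k/h)},\qquad\phi_k^h(\xi)=\frac{a|\xi_k|}h-\pi\delta .$$
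Up to a common factor, the variances of $Y$ under models 0 and 1 are $\int_Q|z|^2F_h$ and $\int_Q|z|^2F_h\tau_h$.

By (2.2), $F_h/F\to1$ uniformly away from $\xi=0$. Moreover, $F_h$ is bounded below uniformly for small $h$, and $\int_QF_h=O(h^{-2\nu})$. By (S1.1),
$$\tau_h-1-\rho\sum_kp_k\cos\phi_k^h\to0\quad\text{boundedly and pointwise on }Q\setminus\{0\}. \tag{S1.7}$$

Let $\mathcal N_h\subset L^2(Q)$ be the space of the functions $z\sqrt{F_h}$, and let $\Pi_h$ be the orthogonal projection onto it. Let $T_h$ be the restriction of $\Pi_h\tau_h\Pi_h$ to $\mathcal N_h$. Lemma 2 gives $t_0\le T_h\le t_1$ for all $h$.

The following lemma is proved by a form of two-scale convergence (cf. Allaire, 1992), in which the phases $\phi_k^h$ are the fast variables.

**Lemma 3.** *Let $s$ be regular, let $s_h\to s$, and let $b\in L^2(Q)$. The spectral measure of $T_h$ associated with the vector $\Pi_hb$ converges weakly to a measure $\sigma_b$ on $[t_0,t_1]$ such that*
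$$\int(t-1)^r\,d\sigma_b(t)=\rho^r\int_Q|b|^2q_r(s,\xi)\,d\xi,\qquad r\ge0 .$$
*Moreover,*
$$\int t^{-i}\,d\sigma_b(t)=\int_Q|b|^2g_i(s,\xi)\,d\xi,\qquad i=1,2 .$$

*Proof.* Write $\mathrm e_{\mathbf n}^h=\exp(i\sum_kn_k\phi_k^h)$. We first show that, for $g\in L^2(Q)$ and $\mathbf n\in\mathcal Z$,
$$\Pi_h(g\,\mathrm e_{\mathbf n}^h)=1_D(s_{\mathbf n})\,g\,\mathrm e_{\mathbf n}^h+o(1)\quad\text{in }L^2(Q). \tag{S1.8}$$
By regularity and density, we may take $g\in C_c^\infty(Q\setminus\{0\})$ and assume that one of two cases holds. In the first, $s_{\mathbf n}\in D$ on $\operatorname{supp}g$. In the second, $s_{\mathbf n}\notin K$ on $\operatorname{supp}g$.

Let $\tilde g=gF^{-1/2}$ in the first case and $\tilde g=gF^{1/2}$ in the second. The coefficient of $e^{-ij\cdot\xi}$ in the Fourier series of $\tilde g\,\mathrm e_{\mathbf n}^h$ is an oscillatory integral with phase
$$h^{-1}\Big(a\sum_kn_k|\xi_k|+hj\cdot\xi\Big).$$
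The gradient of the expression in parentheses is $s+hj-s_{\mathbf n}(\xi)$, and its higher derivatives do not depend on $j$.

Consider the indices $j\notin\mathcal I_h$ in the first case and $j\in\mathcal I_h$ in the second. For these indices and small $h$, the gradient has norm at least a positive constant times $1+h|j|$ on $\operatorname{supp}g$. Repeated integration by parts bounds the coefficient by $C_Lh^L(1+h|j|)^{-L}$ for every $L$. Deleting all these terms from the Fourier series thus gives a function $z_h$ with
$$\sup_Q|z_h-\tilde g\,\mathrm e_{\mathbf n}^h|=O(h^L)\quad\text{for every }L.$$
In the first case, $z_h\sqrt{F_h}$ belongs to $\mathcal N_h$. In the second, $z_h/\sqrt{F_h}$ is orthogonal to $\mathcal N_h$. In each case, the stated properties of $F_h$ show that this function equals $g\,\mathrm e_{\mathbf n}^h+o(1)$ in $L^2(Q)$. This proves (S1.8).

Now consider families $\mathbf g=(g_{\mathbf n})_{\mathbf n\in\mathcal Z}$ with $\sum_{\mathbf n}\|g_{\mathbf n}\|<\infty$, and put $J_h\mathbf g=\sum_{\mathbf n}g_{\mathbf n}\mathrm e_{\mathbf n}^h$. With $\mathbf 1_k$ the $k$th generator of $\mathcal Z$, define
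$$(\Pi\mathbf g)_{\mathbf n}=1_D(s_{\mathbf n})\,g_{\mathbf n},\qquad(\mathsf R\mathbf g)_{\mathbf n}=\tfrac12\sum_kp_k\,(g_{\mathbf n+\mathbf 1_k}+g_{\mathbf n-\mathbf 1_k}).$$
Both operators preserve summability, since $\sum_k\sup_Qp_k<\infty$. Equations (S1.8) and (S1.7) give
$$\Pi_hJ_h\mathbf g=J_h\Pi\mathbf g+o(1),\qquad(\tau_h-1)J_h\mathbf g=\rho J_h\mathsf R\mathbf g+o(1).$$
Let $\mathbf b$ be the family equal to $b$ at $\mathbf n=0$ and to zero elsewhere. By induction on $r$,
$$(T_h-1)^r\Pi_hb=\rho^rJ_h(\Pi\mathsf R)^r\mathbf b+o(1). \tag{S1.9}$$
The component of $(\Pi\mathsf R)^r\mathbf b$ at $\mathbf n=0$ is $q_rb$. By (S1.6), the other components contribute $o(1)$ to the inner product with $b$. Thus all moments converge to the stated values. The measures are supported in $[t_0,t_1]$, so they converge weakly.

The odd moments of $\sigma_b$ about $1$ vanish. Hence $\sigma_b$ is symmetric about $1$ and is supported in $[t_0,2-t_0]$. On this interval the power series of $t^{-1}$ and $t^{-2}$ about $1$ converge uniformly. Integrating them gives the last assertion. ∎

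*Proof of Theorem 2.* Let $s$ be regular. Under each model, the leave-one-out error is the linear combination of least variance subject to $z_0=1$. We have
$$z_0=\langle z\sqrt{F_h},\,b_h\rangle,\qquad b_h=\Pi_hF_h^{-1/2}.$$
The errors under models 0 and 1 are therefore $b_h/\|b_h\|^2$ and $T_h^{-1}b_h/\langle T_h^{-1}b_h,b_h\rangle$.

Let $\bar\sigma_h$ be the spectral measure of $T_h$ associated with $b_h/\|b_h\|$. Then
$$\frac{M_{01}}{M_{00}}=\int t\,d\bar\sigma_h,\qquad\frac{M_{00}}{M_{11}}=\int t^{-1}d\bar\sigma_h,\qquad\frac{M_{10}}{M_{00}}=\frac{\int t^{-2}d\bar\sigma_h}{\big(\int t^{-1}d\bar\sigma_h\big)^2}.$$
By bounded convergence, $F_h^{-1/2}\to F^{-1/2}$ in $L^2(Q)$. Lemma 3 with $b=F^{-1/2}$ shows that $\bar\sigma_h$ converges to a probability measure $\bar\sigma$ with mean one and with $\int t^{-i}d\bar\sigma=G_i(s)<\infty$. The three limits follow.

By Jensen's inequality, each of $G_1$ and $G_2/G_1^2$ exceeds one if and only if $\bar\sigma$ has positive variance. This happens if and only if $q_2>0$ on a set of positive measure. For almost every $\xi$,
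$$q_2(s,\xi)=\tfrac14\sum_kp_k^2\,\{1_D(s+ae_k)+1_D(s-ae_k)\}. \tag{S1.10}$$
The set $D$ is open and $e_0(\xi)$ takes every direction. Hence the condition holds exactly when $D$ meets the sphere of radius $a$ about $s$. ∎

### S1.3 Proof of Theorem 3

Take $\theta=\theta_0$ in models 0 and 1. If the true model is a reference model, take it as model 0. Otherwise, let model 0 be any reference model.

Use the reduction of Section S1.2, with $s_h$ replaced by the origin. Define $\tau_h'$ and $T_h'$ in the same way as $\tau_h$ and $T_h$, with the true spectral density in place of $f_1$. The operators $T_h^{-1}$ and $T_h'$ are uniformly bounded, and
$$\mathbb E\,\hat\theta_h=\frac{\theta_0}{n_h}\operatorname{tr}(T_h'T_h^{-1}),\qquad\operatorname{Var}\hat\theta_h=\frac{2\theta_0^2}{n_h^2}\operatorname{tr}\{(T_h'T_h^{-1})^2\}=O(n_h^{-1}).$$
We compute the trace in the orthonormal basis $u_j=e^{-ij\cdot\xi}$ of $L^2(Q)$.

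Fix a regular $s$, and let $j=\lfloor s/h\rfloor$ coordinatewise. Moving the origin to $hj$ is a unitary operation that commutes with $\tau_h$ and $\tau_h'$ and sends $u_j$ to the constant function $1$. Lemma 3 with $b=1$ therefore gives
$$\|\Pi_hu_j\|\to1,\qquad\langle T_h^{-1}\Pi_hu_j,u_j\rangle\to\int_Qg_1(s,\xi)\,d\xi .$$

We next show that
$$\langle T_h^{-1}\Pi_hu_j,\,(\tau_h'-1)u_j\rangle\to0 .$$
This is trivial under a reference model. Under a boundary model, $\tau_h'$ satisfies (S1.7) with its own amplitude and with $a_*$ in place of $a$. Approximate $t^{-1}$ uniformly on $[t_0,t_1]$ by polynomials, and apply (S1.9). The inner product then reduces to an absolutely convergent series of integrals of the form (S1.6), with coefficient families $a\mathbf n\pm a_*\mathbf 1_k$. None of these families is zero, because $a_*/a$ is not an integer. Each integral therefore tends to zero.

Since $\|\Pi_hu_j-u_j\|\to0$, we conclude that
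$$\langle T_h'T_h^{-1}\Pi_hu_j,\Pi_hu_j\rangle\to\int_Qg_1(s,\xi)\,d\xi .$$
Because $\partial D$ is a null set, $n_hh^d\to|D|$. Dominated convergence in $s$ now yields
$$\frac1{n_h}\sum_{hj\in K}\langle T_h'T_h^{-1}\Pi_hu_j,\Pi_hu_j\rangle\to\overline G,\qquad\frac1{n_h}\sum_{hj\in K}\|\Pi_hu_j\|^2\to1 .$$
The projection $\Pi_h$ has rank $n_h$. The remaining terms of the trace are thus bounded in total by a constant times
$$\sum_{hj\notin K}\|\Pi_hu_j\|^2=n_h-\sum_{hj\in K}\|\Pi_hu_j\|^2=o(n_h).$$
This proves the convergence.

Finally, $g_1\ge1+\rho^2q_2$. If $D$ contains two points at distance $a$, then (S1.10) shows that $q_2>0$ on a set of positive measure, so $\overline G>1$. Otherwise the walk leaves $D$ at its first step, and $g_1=1$. ∎

### S1.4 Proof of Proposition 1

Let $\vartheta_k$, $k\in\mathbb Z^d$, be independent and uniform on $(-\pi,\pi)$, and put $\Xi=\sum_kp_k\cos\vartheta_k$. For almost every $\xi$, the walk without killing is at its starting point at time $r$ with probability $\mathbb E\,\Xi^r$. The law of $\Xi$ is symmetric, so monotone convergence gives
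$$g_i(s,\xi)\uparrow g_i^\infty(\xi):=\mathbb E(1-\Xi)^{-i}\qquad\text{as }R\to\infty .$$
The same limit holds at the points $s=Rx$ with $|x|<1$, whose distance to the boundary tends to infinity. Using the bound $g_1\le g_1^\infty$ and Fatou's lemma, we obtain $\overline G\to\int_Qg_1^\infty$.

Uniformly on $Q$, we have $F\asymp|\xi|^{-2\delta}$, $p_0\asymp1$, and $p_k\asymp|\xi|^{2\delta}|k|^{-2\delta}$ for $k\ne0$. Hence
$$1-\Xi\asymp\vartheta_0^2+|\xi|^{2\delta}\Theta,\qquad\Theta=\sum_{k\ne0}|k|^{-2\delta}\vartheta_k^2 .$$
The variable $\Theta$ is bounded. All its negative moments are finite, because it dominates a positive multiple of any finite sum of the $\vartheta_k^2$. Integrating first over $\vartheta_0$ gives
$$g_i^\infty(\xi)\asymp|\xi|^{\delta(1-2i)},\qquad i=1,2 .$$
Thus $g_1^\infty/F$ is bounded, whereas $g_2^\infty/F$ and $g_1^\infty$ are both of order $|\xi|^{-\delta}$. This function is integrable on $Q$ if and only if $\delta<d$, that is, if and only if $\kappa<(d-1)/2$. ∎
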